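# Lower and Upper Bounds on the Least Proximal Parameter of Fused Jacobian/Gauss–Seidel Splitting Methods for Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the augmented Lagrangian method is split into three or more blocks, proximal terms are commonly added to the subproblems to ensure convergence. For a partially parallel three-block method, He and Yuan reduced the proximal parameter from 1 to 0.6, and later to its optimal threshold 0.5. We ask how much further it can be reduced if each subproblem may use any fixed affine combination of the old and new values of each preceding block, still with one pass over the blocks and no correction step. For three blocks and the usual unit dual step, we construct such a scheme that converges with proximal parameter 0.1, and we prove that every such scheme with proximal parameters at most 0.045 diverges on a convex quadratic program. If the dual step may be shortened, the infimum of the admissible proximal parameters for three blocks is exactly $-1/3$. For $m$ blocks with proximal parameters $\tau_i$ and dual step $\gamma$, convergence on all problems requires $\sum_i(1+\tau_i)^{-1}\le 4\pi/(2+\gamma)$, whatever the combinations. Thus the regularization must grow linearly with $m$. Explicit schemes attain this bound up to a factor that tends to $4/\pi$ as $m\to\infty$ and $\gamma\to0$. Convergence and an ergodic $O(1/N)$ rate are proved for the constructed schemes on all problems that have a saddle point and coefficient matrices of full column rank.

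**Keywords:** Convex programming, augmented Lagrangian method, alternating direction method of multipliers, multi-block, proximal regularization, lower bound, convergence analysis.

## 1 Introduction

We consider the separable convex minimization model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $\theta_i:\Re^{n_i}\to\Re$ are convex, $\mathcal X_i\subset\Re^{n_i}$ are closed and convex, and $A_i\in\Re^{n\times n_i}$. Throughout, each $A_i$ has full column rank and the Lagrangian of (1.1) has a saddle point. Our main interest is the three-block case $m=3$. With a penalty parameter $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x_1,\dots,x_m,\lambda)=\theta(x)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

The augmented Lagrangian method minimizes $\mathcal L_\beta$ over all blocks jointly. To treat the functions $\theta_i$ one at a time, this minimization can be split in the Jacobian or the Gauss–Seidel manner, but both splittings may diverge [3, 5]. He, Tao and Yuan [7] combined them. For $m=3$, their method updates $x_1$ first and then updates $x_2$ and $x_3$ in parallel, adding the terms $\frac{\tau\beta}2\|A_i(x_i-x_i^k)\|^2$ with $\tau\ge1$ to the parallel subproblems. A smaller $\tau$ allows longer steps. He and Yuan [8] relaxed the requirement to $\tau\ge0.6$ and gave an example that excludes $\tau<0.5$. They showed in [9] that $0.5$ is the exact threshold for this method.

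The threshold $0.5$ belongs to one particular combination of the two splittings, whereas the aim stated in [8] is a convergent scheme that resembles either splitting or fuses them. We therefore consider the whole family

$$\left\{\begin{aligned}
&x_i^{k+1}=\arg\min_{x_i\in\mathcal X_i}\Big\{\mathcal L_\beta(\hat x_1^{k,i},\dots,\hat x_{i-1}^{k,i},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+\frac{\tau_i\beta}2\|A_i(x_i-x_i^k)\|^2\Big\},\\
&\qquad\text{where }\ \hat x_j^{k,i}=x_j^k+w_{ij}(x_j^{k+1}-x_j^k),\qquad i=1,\dots,m,\\
&\lambda^{k+1}=\lambda^k-\gamma\beta\Big(\sum_iA_ix_i^{k+1}-b\Big).
\end{aligned}\right.\tag{1.2}$$

The weights $w_{ij}\in\Re$ $(j<i)$, the proximal parameters $\tau_i>-1$ and the dual step $\gamma>0$ are fixed and independent of the problem. We call (1.2) a *fused scheme*. The Jacobian and Gauss–Seidel splittings have $w_{ij}\equiv0$ and $w_{ij}\equiv1$, respectively. The method of [7, 8, 9] has $w_{21}=w_{31}=1$, $w_{32}=0$, $\tau_1=0$ and $\gamma=1$.

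This family is due to Xu [14]. He assumed, for technical reasons, that $w_{ij}=u_i-u_j$ for some vector $u$. He then proved convergence under a positive-definiteness condition and optimized $u$ by semidefinite programming. For $m=3$ and $\gamma=1$, his condition allows a common proximal parameter of about $0.427$. For large $m$, the sufficient conditions in [4, 7, 14] require proximal parameters proportional to $m$. The divergent examples in [3, 5, 8, 14] concern particular weights, and we know of no earlier lower bound that holds for all weights.

The purpose of this paper is to give such bounds, together with schemes that come close to them. We call a fused scheme *convergent* if its iterates converge to a saddle point for every problem (1.1) and every starting point. Let $\tau_m^*(\gamma)$ be the infimum of $\max_i\tau_i$ over all convergent fused schemes with $m$ blocks and dual step $\gamma$. For three blocks and the unit dual step used in [8], we prove

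$$0.045\le\tau_3^*(1)\le0.1.\tag{1.3}$$

The upper bound comes from

$$w_{21}=w_{32}=0.65,\qquad w_{31}=1.3,\qquad\tau_1=\tau_2=\tau_3=0.1.\tag{1.4}$$

Thus the value $0.5$ can be divided by five, but no choice of weights removes the regularization. Unlike the method of [8], the scheme (1.4) is sequential and also regularizes the first block. The parallel update of $x_2$ and $x_3$ cannot be kept below $0.5$; see Remark 4.1.

For $0<\gamma\le1$ we prove

$$-\frac13+\frac\gamma3\le\tau_3^*(\gamma)\le-\frac13+\frac{8\gamma}9.\tag{1.5}$$

The lower bound holds for every $\gamma>0$, so $\inf_\gamma\tau_3^*(\gamma)=-1/3$.

For any number of blocks, we show that every convergent fused scheme satisfies

$$\sum_{i=1}^m\frac1{1+\tau_i}\le\frac{4\pi}{2+\gamma}.\tag{1.6}$$

The number $\pi$ arises because the left-hand side is the area of a planar polygon determined by the scheme. Together with our constructions, (1.6) gives, for $m\ge3$,

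$$\frac{3m}{4\pi}\le1+\tau_m^*(1)\le1.1\Big\lceil\frac m3\Big\rceil,\qquad
\frac m{2\pi}\le1+\inf_{\gamma>0}\tau_m^*(\gamma)\le\frac1{2m\sin^2\frac\pi{2m}}\sim\frac{2m}{\pi^2}.\tag{1.7}$$

We also show that convergent fused schemes without any proximal term exist for three and four blocks, with a shortened dual step, and do not exist for six or more blocks.

The lower bounds concern the family (1.2). They do not apply to methods with a correction step, such as [6], or with additional auxiliary variables, such as [2, 12].

Section 2 reformulates (1.2). Section 3 introduces a family of examples, from which Section 4 derives the lower bounds. In Section 5 we verify a matrix inequality for two kinds of schemes. Sections 6 and 7 deduce their convergence and convergence rate from it, and Section 8 concludes.

## 2 Preliminaries

Dividing $\theta$ and $\lambda$ by $\beta$, we may assume $\beta=1$. Let $\mathbf 1$ be the vector of ones, and put

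$$J=\mathbf 1\mathbf 1^T,\qquad\mu_i=1+\tau_i,\qquad c=\frac{2+\gamma}4.$$

Let $L$ be the $m\times m$ lower triangular matrix with $L_{ii}=\mu_i$ and $L_{ij}=w_{ij}$ for $j<i$. Its principal submatrix on an index set $\mathcal I$ is $L_{\mathcal I}$. Matrices of order $m$ act blockwise on $m$-tuples of vectors. The symbol $\circ$ denotes the entrywise product, and $\Delta p^k=p^k-p^{k-1}$ for any sequence $\{p^k\}$.

### 2.1 Variational inequality characterization

A point $(x^*,\lambda^*)$ with $x_i^*\in\mathcal X_i$ is a saddle point if and only if $\sum_iA_ix_i^*=b$ and

$$\theta_i(x_i)-\theta_i(x_i^*)-(x_i-x_i^*)^TA_i^T\lambda^*\ge0,\qquad\forall x_i\in\mathcal X_i,\quad i=1,\dots,m.\tag{2.1}$$

Fix such a point. Define $f_i(p_i)$ to be the left-hand side of (2.1) if $p_i=A_i(x_i-x_i^*)$ with $x_i\in\mathcal X_i$, and $+\infty$ otherwise. Then $f_i$ is closed and convex, and $f_i\ge f_i(0)=0$. We write $f(p)=\sum_if_i(p_i)$.

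### 2.2 A reformulation of (1.2)

Set

$$p_i^k=A_i(x_i^k-x_i^*),\qquad r^k=\sum_ip_i^k=\sum_iA_ix_i^k-b,\qquad\ell^k=\lambda^k-\lambda^*.$$

The subproblems in (1.2) are strongly convex. By their optimality conditions, (1.2) is equivalent to the linear relations

$$g_i^k=\ell^{k-1}-r^{k-1}-(L\Delta p^k)_i,\qquad\ell^k=\ell^{k-1}-\gamma r^k,\tag{2.2}$$

together with

$$g_i^k\in\partial f_i(p_i^k),\qquad i=1,\dots,m,\quad k\ge1.\tag{2.3}$$

### 2.3 Geometric sequences

We identify $\mathbb C$ with $\Re^2$. For $\rho\in\mathbb C\setminus\{0,1\}$, let $t=\rho/(\rho-1)$. Then $|\rho|>1$ if and only if $\operatorname{Re}t>\frac12$, and $|\rho|=1$ if and only if $\operatorname{Re}t=\frac12$. Define

$$\zeta(t)=(1-t)(1+\gamma t),\qquad K(t)=L-\zeta(t)J.$$

Substitution shows that (2.2) is satisfied by

$$p^k=\rho^kp,\qquad\ell^k=-\gamma t\,r^k,\qquad g^k=-t^{-1}K(t)p^k,\tag{2.4}$$

and that $\Delta p^k=t^{-1}p^k$ for this sequence.

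We have $\zeta(\frac12+s)=c-s-\gamma s^2$. Hence, for $s=s_1+\mathrm is_2$ and $\zeta=\zeta(\frac12+s)$,

$$\operatorname{Re}\zeta-c-\gamma(\operatorname{Im}\zeta)^2=-s_1(1+\gamma s_1)(1+4\gamma^2s_2^2).$$

For a given $\zeta$, the two solutions $s$ sum to $-1/\gamma$, so one of them has $1+\gamma s_1>0$. It follows that

$$\big\{\zeta(t)\ \big|\ \operatorname{Re}t>\tfrac12\big\}=\mathbb C\setminus\Pi,\qquad\Pi:=\big\{\zeta\ \big|\ \operatorname{Re}\zeta\ge c+\gamma(\operatorname{Im}\zeta)^2\big\}.\tag{2.5}$$

The set $\Pi$ is convex.

## 3 A family of examples

As in [3, 8], we test the scheme on problems for which the iteration is linear. Let $\mathcal I\subset\{1,\dots,m\}$. Let $G$ be a *correlation matrix* on $\mathcal I$, that is, a Hermitian positive semidefinite matrix with unit diagonal. Write $G_{ij}=a_i^*a_j$ with complex unit vectors $a_i$. Given $e_i\ge0$, consider

$$\min\Big\{\sum_{i\in\mathcal I}\frac{e_i}2|x_i|^2\ \Big|\ \sum_{i\in\mathcal I}a_ix_i=0,\ x_i\in\mathbb C\Big\}.\tag{3.1}$$

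With $\mathcal X_i=\{0\}$ for $i\notin\mathcal I$, this is a real convex quadratic program of the form (1.1), and the origin is a saddle point.

We call a fused scheme *stable* if no problem (3.1) has a starting point from which the iterates grow geometrically. Every convergent scheme is stable.

**Lemma 3.1** *Let the scheme (1.2) be stable, and let $G$ be a correlation matrix on $\mathcal I$. Then:*

(a) *every root of the polynomial $\zeta\mapsto\det(L_{\mathcal I}\circ G-\zeta G)$ lies in $\Pi$;*

(b) *if $G$ is real and $E$ is a nonnegative diagonal matrix, then $\det\big((L_{\mathcal I}+E-cJ)\circ G\big)\ge0$;*

(c) $0\le\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1\le1/c$.

**Proof.** For (3.1), the inclusion (2.3) reads $a_i^*g_i^k=e_ix_i^k$. By (2.4), the sequence $x^k=\rho^kx$, $\lambda^k=-\gamma t\,r^k$ is generated by (1.2) whenever

$$\big(L_{\mathcal I}\circ G-\zeta(t)G+t\operatorname{diag}(e_i)\big)x=0.\tag{3.2}$$

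For a stable scheme, the matrix in (3.2) is therefore nonsingular whenever $\operatorname{Re}t>\frac12$ and $t\ne1$.

(a) By (2.5), a root outside $\Pi$ equals $\zeta(t)$ for some $t$ with $\operatorname{Re}t>\frac12$. Here $t\neq1$, since $\zeta(1)=0$ and $\det(L_{\mathcal I}\circ G)=\prod_{i\in\mathcal I}\mu_i>0$. Taking $e_i=0$ in (3.2) gives a contradiction.

(b) The real polynomial $\det(L_{\mathcal I}\circ G+E-\zeta G)$ is positive at $\zeta=0$. If it were negative at $c$, it would vanish at $\zeta(t)$ for some real $t\in(\frac12,1)$. Taking $e_i=E_{ii}/t$ gives a contradiction.

(c) Apply (a) with $G=J$, and use $\det(L_{\mathcal I}-\zeta J)=(1-\zeta\,\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1)\det L_{\mathcal I}$. $\square$

Since our bounds are to hold for arbitrary weights, we first reduce to weights of the form assumed in [14].

**Lemma 3.2** *If the scheme (1.2) is stable, then $w_{lj}=w_{li}+w_{ij}$ for all $j<i<l$.*

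**Proof.** Rename the three indices $1,2,3$. Let $G_0$ be the Gram matrix of $(1,0)$, $(1,1)/\sqrt2$ and $(1,\mathrm i)/\sqrt2$, and let $G=(1-\delta)G_0+\delta I$. As $\delta\downarrow0$, the determinant of $G$ is positive and tends to zero, while $\Gamma:=G_{12}G_{23}G_{31}\to(1+\mathrm i)/4$.

The cubic $\det(L_{\mathcal I}\circ G-\zeta G)$ has leading coefficient $-\det G$. Let $c_2$ be its coefficient of $\zeta^2$. In the expansion of the determinant, the only terms with possibly nonreal coefficients are

$$\zeta^2(w_{31}-\zeta)\Gamma\qquad\text{and}\qquad-\zeta(w_{21}-\zeta)(w_{32}-\zeta)\bar\Gamma.$$

Hence $\operatorname{Im}c_2=(w_{31}-w_{21}-w_{32})\operatorname{Im}\Gamma$.

By Lemma 3.1(a) and the convexity of $\Pi$, the mean $c_2/(3\det G)$ of the three roots lies in $\Pi$. This gives $\gamma(\operatorname{Im}c_2)^2\le3\det G\cdot\operatorname{Re}c_2$. The right-hand side tends to zero with $\delta$, so $w_{31}=w_{21}+w_{32}$. $\square$

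## 4 Lower bounds on the proximal parameters

### 4.1 Three blocks

The proof uses two examples that constrain $w_{31}$ in opposite directions. One involves all three blocks and forces $w_{31}$ to be large. The other freezes the middle block and forces $w_{31}$ to be small.

**Theorem 4.1** *Let $m=3$, and let the scheme (1.2) be stable, with arbitrary weights. Then*

$$\max_i\tau_i\ge\frac{\gamma-1}3.$$

*If $\gamma=1$, then $\max_i\tau_i>0.045$.*

**Proof.** Suppose that $\mu_i\le c+a$ for all $i$, where $0<a<c$. In Lemma 3.1(b) we choose $E$ so that $L_{\mathcal I}+E-cJ$ has constant diagonal $a$. By Lemma 3.2,

$$\xi:=\frac{w_{31}}2-c=\frac{(w_{21}-c)+(w_{32}-c)}2.$$

Lemma 3.1(b) with $G=J$ on $\{1,2\}$ and on $\{2,3\}$ gives

$$a^2+c(w_{21}-c)\ge0,\qquad a^2+c(w_{32}-c)\ge0.\tag{4.1}$$

Thus $\xi\ge-a^2/c\ge-a$. Lemma 3.1(c) on $\{1,3\}$ gives $w_{31}\le\mu_1+\mu_3$, and thus $\xi\le a$.

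Now take the vectors

$$a_1=\frac{(1,-\sqrt2)}{\sqrt3},\qquad a_2=(1,0),\qquad a_3=\frac{(1,\sqrt2)}{\sqrt3},$$

for which $G_{12}=G_{23}=1/\sqrt3$ and $G_{13}=-1/3$. Nine times the determinant in Lemma 3.1(b) equals

$$9a^3+ac\big[3(w_{21}-c)+3(w_{32}-c)+(w_{31}-c)\big]-c^2(w_{31}-c)+c(w_{21}-c)(w_{32}-c).$$

Since $(w_{21}-c)(w_{32}-c)\le\xi^2$, we obtain

$$F(\xi):=c\xi^2+(8ac-2c^2)\xi+9a^3+ac^2-c^3\ge0,\qquad|\xi|\le a.\tag{4.2}$$

Suppose that $\max_i\tau_i<(\gamma-1)/3$, that is, $\max_i\mu_i<4c/3$. Then we may take $a\in[c/4,c/3)$. The linear coefficient of $F$ is nonnegative, so

$$F(\xi)\le F(a)=(a+c)(9a^2-c^2)<0.$$

This contradicts (4.2) and proves the first assertion.

Next, suppose that $\gamma=1$ and $\max_i\tau_i\le0.045$. With $c=0.75$ and $a=0.295$,

$$F(\xi)=0.75\,\xi^2+0.645\,\xi-0.024886125.$$

This convex function is negative at $-0.295$ and at $0.035$. Therefore (4.2) forces

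$$w_{31}>1.57.\tag{4.3}$$

Take $\mathcal I=\{1,3\}$ and $G_{13}=\sqrt{2/3}$. Since $\zeta(t)=1-t^2$,

$$3\det\big(L_{\mathcal I}\circ G-\zeta(t)G\big)=t^4+q_1t^2+q_0,$$

where

$$q_1=3(\tau_1+\tau_3)+4-2w_{31},\qquad q_0=3\tau_1\tau_3+2w_{31}-2.$$

On the region $\tau_1,\tau_3\in(-1,0.045]$, $w_{31}\ge1.57$, we have $q_0>1$. There, $2\sqrt{q_0}-q_1$ decreases in $\tau_1$ and $\tau_3$ and increases in $w_{31}$. Hence

$$2\sqrt{q_0}-q_1\ge2\sqrt{1.146075}-1.13>1.$$

Let $\kappa>1$ be the square root of $2\sqrt{q_0}-q_1$. The quartic factors as

$$(t^2-\kappa t+\sqrt{q_0})(t^2+\kappa t+\sqrt{q_0}).$$

It therefore has a root with $\operatorname{Re}t\ge\kappa/2>\frac12$. By (2.5), this contradicts Lemma 3.1(a). $\square$

**Remark 4.1** If $x_2$ and $x_3$ are updated in parallel, then $w_{32}=0$, and (4.1) fails for every $a\in(0,c)$. Thus $\max_i\mu_i\ge2c$. For $\gamma=1$ this is the bound $0.5$ of [8, Section 6].

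### 4.2 Any number of blocks

We need an inequality from plane geometry. It is the centrally symmetric quadrilateral case of a theorem of Sas [13], and the proof below is his averaging argument.

**Lemma 4.1** *Let $\mathcal K=-\mathcal K\subset\Re^2$ be compact and convex, with $\det(P,P')\le D$ for all $P,P'\in\mathcal K$. Then the area of $\mathcal K$ is at most $\pi D$.*

**Proof.** Let $[-R,R]$ be the projection of $\mathcal K$ on the first axis, and let $\varphi(s)=\max\{y\mid(s,y)\in\mathcal K\}$. By symmetry, the area is $2\int_{-R}^R\varphi$. The points $(R\cos\vartheta,\varphi(R\cos\vartheta))$ and $(-R\sin\vartheta,\varphi(-R\sin\vartheta))$ lie in $\mathcal K$, so

$$R\cos\vartheta\;\varphi(-R\sin\vartheta)+R\sin\vartheta\;\varphi(R\cos\vartheta)\le D.$$

Integrating over $\vartheta\in[0,\pi/2]$ gives $\int_{-R}^R\varphi\le\pi D/2$. $\square$

**Theorem 4.2** *Every stable scheme (1.2), with arbitrary weights and any $\gamma>0$, satisfies*

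$$\sum_{i=1}^m\frac1{1+\tau_i}\le\frac{4\pi}{2+\gamma}.$$

*If moreover $\tau_1=\dots=\tau_m=0$, then $m\le5$.*

**Proof.** Choose $P_0,P_1\in\Re^2$ with $\det(P_0,P_1)=1/\mu_1$, and define $P_2,\dots,P_m$ by

$$\mu_{i+1}(P_{i+1}-P_i)=\mu_i(P_i-P_{i-1})-w_{i+1,i}P_i.\tag{4.4}$$

Write $D_{jl}=\det(P_j,P_l)$. Taking the determinant of (4.4) with $P_i$ shows that $D_{i-1,i}=1/\mu_i$ for all $i$.

Fix $0\le j<l\le m$ and let $\mathcal I=\{j+1,\dots,l\}$. Let $y$ solve $L_{\mathcal I}y=\mathbf 1$, and put $Y_j=0$ and $Y_i=y_{j+1}+\dots+y_i$. The first equation of this system gives $Y_{j+1}=1/\mu_{j+1}$. Subtracting consecutive equations and using Lemma 3.2 gives

$$\mu_{i+1}(Y_{i+1}-Y_i)=\mu_i(Y_i-Y_{i-1})-w_{i+1,i}Y_i.$$

So $Y_i$ and $D_{ji}$ satisfy the same recursion with the same initial values. Hence $D_{jl}=\mathbf 1^TL_{\mathcal I}^{-1}\mathbf 1$, and Lemma 3.1(c) yields

$$0\le D_{jl}\le1/c,\qquad0\le j<l\le m.\tag{4.5}$$

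Since $D_{i-1,i}>0$, the counterclockwise angle from $P_{i-1}$ to $P_i$ lies in $(0,\pi)$. These angles sum to at most $\pi$. Otherwise, the first partial sum exceeding $\pi$ would lie in $(\pi,2\pi)$, and the corresponding $D_{0l}$ would be negative.

The $2m$ triangles $\pm\operatorname{conv}\{0,P_{i-1},P_i\}$ therefore have disjoint interiors. Their total area is $\sum_i1/\mu_i$, and they lie in $\mathcal K=\operatorname{conv}\{\pm P_0,\dots,\pm P_m\}$. By (4.5) and bilinearity, Lemma 4.1 applies with $D=1/c$. Thus $\sum_i1/\mu_i\le\pi/c$, which is the first assertion.

Now suppose that all $\mu_i=1$ and $m\ge6$. Then (4.4) reads $P_{i+1}+P_{i-1}=\kappa_iP_i$, where $\kappa_i=D_{i-1,i+1}$. The angle bound and (4.5) give

$$\kappa_i>0,\qquad0<D_{i-1,i+2}=\kappa_i\kappa_{i+1}-1<2.$$

The recursion also gives

$$0\le D_{06}=\kappa_3D_{03}D_{36}-\kappa_1D_{36}-\kappa_5D_{03}.$$

Consequently,

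$$\kappa_3\ge\frac{\kappa_1}{D_{03}}+\frac{\kappa_5}{D_{36}}=\frac{1+1/D_{03}}{\kappa_2}+\frac{1+1/D_{36}}{\kappa_4}>\frac3{\max\{\kappa_2,\kappa_4\}}.$$

This contradicts $\kappa_2\kappa_3<3$ and $\kappa_3\kappa_4<3$. $\square$

## 5 Investigation of a quadratic form

We turn to the constructions. Their convergence will follow from one inequality, which involves multipliers of the type introduced by Zames and Falb [15]; see [10] for the use of such multipliers in optimization.

**Condition (C).** *There is $u\in\Re^m$ with $w_{ij}=u_i-u_j$ for $j<i$. Moreover, there are $\alpha,\eta_1,\dots,\eta_m\ge0$ and $\varepsilon>0$ such that, with $M_i(t)=\bar t+\alpha+\eta_i/t$,*

$$\operatorname{Re}\sum_{i=1}^mM_i(t)\,\bar p_i\,(K(t)p)_i\ \ge\ \varepsilon\big(\|p\|^2+|t|^2|\mathbf 1^Tp|^2\big)\tag{5.1}$$

*for all $p\in\mathbb C^m$ and all $t$ with $\operatorname{Re}t=\frac12$.*

Since $\operatorname{Re}M_i(t)\ge\frac12$, the condition is preserved when any $\tau_i$ is increased. In this section we write $t=(1+\mathrm iv)/2$ with $v\in\Re$, so that

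$$|t|^2=\frac{1+v^2}4,\qquad\zeta(t)=c+\frac{\gamma v^2}4-\frac{\mathrm iv}2.$$

### 5.1 The unit dual step

**Lemma 5.1** *The three-block scheme (1.4) with $\gamma=1$ satisfies (C).*

**Proof.** Take $u=(0,0.65,1.3)$, $\alpha=0.45$ and $\eta=(0,0.45,1.3)$. Put $s=v^2$. The numbers $N_i=20(1+s)M_i(t)$ are

$$\begin{aligned}
N_1&=19s+19-\mathrm iv(10s+10),\\
N_2&=19s+37-\mathrm iv(10s+28),\\
N_3&=19s+71-\mathrm iv(10s+62),
\end{aligned}$$

and

$$20K(t)=\begin{pmatrix}7&-15&-15\\-2&7&-15\\11&-2&7\end{pmatrix}+(10\,\mathrm iv-5s)J.$$

Let $Q$ be the sum of $\operatorname{diag}(N_i)\cdot20K(t)$ and its conjugate transpose. The left-hand side of (5.1) equals $p^*Qp/(800(1+s))$. Multiplying out gives

$$\begin{aligned}
Q_{11}&=10s^2+276s+266,&Q_{21}&=10s^2-223s-359+\mathrm iv(86-40s),\\
Q_{22}&=10s^2+456s+518,&Q_{32}&=10s^2+37s-697+\mathrm iv(44+40s),\\
Q_{33}&=10s^2+796s+994,&Q_{31}&=10s^2+194s+496-312\,\mathrm iv.
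\end{aligned}$$

The leading principal minors of $Q$ are $Q_{11}$,

$$Q_{11}Q_{22}-|Q_{21}|^2=10180s^3+98027s^2+96754s+8907,$$

and

$$\det Q=(1+s)\big(5793480s^3+59338484s^2+1280216s+413292\big).$$

All coefficients are positive, so $Q\succ0$ for every real $v$.

It remains to make the bound uniform in $v$. Let $W=(1+s)I+(1+s)^2J$. With $d=(0,-40,0)^T$, we have

$$Q=10v^4J+\mathrm iv^3(d\mathbf 1^T-\mathbf 1d^T)+O(1+v^2).$$

Since $2|v|^3\|p\||\mathbf 1^Tp|\le v^2\|p\|^2+v^4|\mathbf 1^Tp|^2$, the positive definite matrices $W^{-1/2}QW^{-1/2}$ are uniformly bounded. Their determinants are bounded away from zero, because $\det W\le4(1+s)^4$ and $\det Q$ is a quartic in $s$ with positive coefficients. Hence $Q\succeq\varepsilon'W$ for some $\varepsilon'>0$ independent of $v$, which proves (5.1). $\square$

The same multipliers work when each of the three blocks is replaced by a group of blocks updated in parallel.

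**Lemma 5.2** *Let $\gamma=1$. Divide $\{1,\dots,m\}$ into three consecutive nonempty groups of sizes $m_1,m_2,m_3$. For $i$ in group $l$, let $u_i=0.65(l-1)$ and*

$$1+\tau_i\ge1.1\,m_l.$$

*Then the scheme with $w_{ij}=u_i-u_j$ satisfies (C).*

**Proof.** We may assume $\mu_i=1.1m_l$. Give each block of group $l$ the multiplier $M_l$ of Lemma 5.1. Write $p_i=\hat p_l/m_l+d_i$, where $\hat p_l$ is the sum of the $p_i$ over the group. The $d_i$ then sum to zero over each group.

Let $\hat K(t)$ be the $3\times3$ matrix $K(t)$ of Lemma 5.1. For $i$ in group $l$, we have $(K(t)p)_i=(\hat K(t)\hat p)_l+\mu_id_i$. The left-hand side of (5.1) is therefore at least

$$\operatorname{Re}\sum_{l=1}^3M_l(t)\,\overline{\hat p_l}\,(\hat K(t)\hat p)_l+\frac12\sum_i\mu_i|d_i|^2.$$

The assertion follows from Lemma 5.1, since $\mathbf 1^T\hat p=\mathbf 1^Tp$ and $\|p\|^2\le\|\hat p\|^2+\|d\|^2$. $\square$

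### 5.2 Shorter dual steps

**Lemma 5.3** *Let $m\ge2$, $0<\gamma\le1$ and $w_{ij}=2(i-j)/m$. Then (C) holds if*

$$1+\tau_i>\frac1{2m\sin^2\frac\pi{2m}}+\gamma\,\frac{m^2-1}{3m},\qquad i=1,\dots,m.\tag{5.2}$$

**Proof.** Take $u_i=(2i-m-1)/m$, $\eta_i=0$ and $\alpha=(1-\gamma)/(2\gamma)$. Then $M_i(t)=(1-\mathrm i\gamma v)/(2\gamma)$. Let

$$S=\tfrac12(L+L^T)-cJ=\operatorname{diag}(\mu_i)-\tfrac12T-\tfrac\gamma4J,\qquad T_{ij}=1-\frac{2|i-j|}m.$$

Since $L-L^T=u\mathbf 1^T-\mathbf 1u^T$, the left-hand side of (5.1), multiplied by $2\gamma$, equals

$$p^*Sp+\gamma v\operatorname{Im}\big(\overline{u^Tp}\;\mathbf 1^Tp\big)+\frac{\gamma v^2}4|\mathbf 1^Tp|^2.$$

For every $\gamma'>\gamma$, Young's inequality bounds this from below by

$$p^*(S-\gamma'uu^T)p+\frac\gamma4\Big(1-\frac\gamma{\gamma'}\Big)v^2|\mathbf 1^Tp|^2.$$

It thus suffices to show that $S-\gamma uu^T\succ0$, and then to take $\gamma'$ close to $\gamma$.

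The matrix $T$ is skew-circulant. Its eigenvalues are

$$\sum_{h=0}^{m-1}\Big(1-\frac{2h}m\Big)e^{\mathrm ih\vartheta}=\frac1{m\sin^2(\vartheta/2)},\qquad\vartheta=\frac{(2l-1)\pi}m,\quad l=1,\dots,m.$$

The largest occurs at $\vartheta=\pi/m$. Since $u\perp\mathbf 1$, the largest eigenvalue of $\frac14J+uu^T$ is $\max\{m/4,\|u\|^2\}=(m^2-1)/(3m)$. Thus (5.2) implies $S-\gamma uu^T\succ0$. $\square$

## 6 Convergence

Let $R_k=\|\Delta p^k\|^2+\|r^k\|^2$. This quantity does not depend on the chosen saddle point, and the main step is to prove that it is summable.

We use monotonicity between consecutive iterates, as in [8, Lemma 5.2], and a comparison of consecutive function values, as in [1]. Parseval's identity applies only to square-summable sequences. We reach this case by the homotopy argument of Megretski and Rantzer [11].

**Lemma 6.1** *If (C) holds, then every sequence generated by (1.2) for the problem (1.1) satisfies $\sum_{k\ge1}R_k<\infty$.*

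**Proof.** *Step 1: an identity.* For sequences satisfying (2.2), define

$$B_k(g,p)=\sum_i\big[\langle g_i^k,\,p_i^k+\alpha\Delta p_i^k\rangle+\eta_i\langle\Delta g_i^k,\Delta p_i^k\rangle\big],\qquad V_k=\frac1{2\gamma}\|\ell^k-\alpha\gamma r^k\|^2.$$

Use (2.2) to express $g^k$, $g^{k-1}$ and $\ell^k$ through $\ell^{k-1}$ and the sequence $p$. In both $B_k(g,p)$ and $V_{k-1}-V_k$, the only term containing $\ell^{k-1}$ is then $\langle\ell^{k-1},r^k+\alpha\Delta r^k\rangle$. Hence

$$B_k(g,p)=V_{k-1}-V_k-\mathcal Q_k,\qquad k\ge2,\tag{6.1}$$

where $\mathcal Q_k$ is a fixed linear combination of inner products of the blocks of $p^k$, $p^{k-1}$ and $p^{k-2}$.

On the sequence (2.4) with $|\rho|=1$, the quantity $V_k$ is constant. There $\mathcal Q_k=-B_k(g,p)$, which is $|t|^{-2}$ times the left-hand side of (5.1). Likewise, $\varepsilon R_k$ is $|t|^{-2}$ times the right-hand side. Parseval's identity, applied to each coordinate, now gives

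$$\sum_{k\in\mathbb Z}\mathcal Q_k\ge\varepsilon\sum_{k\in\mathbb Z}R_k\qquad\text{for every square-summable }\{p^k\}_{k\in\mathbb Z}.\tag{6.2}$$

*Step 2: a perturbed iteration.* Keep $p^0,p^1,\ell^0,\ell^1$ from the given sequence. Let $\delta\ge0$, let $f^\delta=f+\frac\delta2\|\cdot\|^2$, and let $h=\{h^k\}_{k\ge2}$ be square-summable. Continue the sequence by (2.2) and

$$g^k+h^k\in\partial f^\delta(p^k),\qquad k\ge2.\tag{6.3}$$

Since $L$ is lower triangular, each $p_i^k$ is obtained by applying $((\mu_i+\delta)I+\partial f_i)^{-1}$ to a vector that is already known. So the continuation is unique, and $p^k$ depends only on $h^2,\dots,h^k$ and, continuously, on $\delta$. For $\delta=0$ and $h=0$ we recover the given sequence.

Write $\|p\|_N^2=\sum_{k=0}^N\|p^k\|^2$ and $\|p\|=\lim_N\|p\|_N$, and let $\|h\|^2=\sum_{k\ge2}\|h^k\|^2$. We call $\delta$ *good* if $\|p\|<\infty$ for every square-summable $h$.

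From (6.3) we have $\delta\|p^k\|^2\le\langle g^k+h^k,p^k\rangle$. From (2.2) we have

$$\langle\ell^{k-1},r^k\rangle=\frac1{2\gamma}\big(\|\ell^{k-1}\|^2-\|\ell^k\|^2\big)+\frac\gamma2\|r^k\|^2.\tag{6.4}$$

Summing over $k$ gives

$$\delta\sum_{k=2}^N\|p^k\|^2\le\frac{\|\ell^1\|^2}{2\gamma}+C\|p\|_N^2+\|h\|\,\|p\|_N,$$

where $C\ge0$ depends only on the scheme. Thus $\delta_0=C+1$ is good.

*Step 3: an estimate for good $\delta\in(0,\delta_0]$.* Put $h^1=\delta p^1$, so that (6.3) also holds for $k=1$. Convexity of $f^\delta$ and monotonicity of the subdifferential of each block give

$$B_k(g+h,p)\ge f^\delta(p^k)+\alpha\big(f^\delta(p^k)-f^\delta(p^{k-1})\big),\qquad k\ge2.$$

By the Cauchy–Schwarz inequality,

$$\sum_{k\ge2}|B_k(h,p)|\le C_1\big(\|h\|+\delta\|p^1\|\big)\|p\|,$$

where $C_1\ge1$ depends only on $\alpha$ and $\eta$.

Extend $p$ by zero to $k<0$, and sum over $k\ge2$. Using (6.1), (6.2), $V_k\ge0$ and $f^\delta\ge\frac\delta2\|\cdot\|^2$, we obtain

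$$\varepsilon\sum_{k\ge1}R_k+\frac\delta2\sum_{k\ge2}\|p^k\|^2\le V_1+\mathcal Q_0+\mathcal Q_1+\alpha f^\delta(p^1)+C_1\big(\|h\|+\delta\|p^1\|\big)\|p\|.$$

The numbers $V_1$, $\mathcal Q_0$ and $\mathcal Q_1$ depend only on the retained initial data. Also,

$$C_1\delta\|p^1\|\|p\|\le\frac\delta4\|p\|^2+\delta_0C_1^2\|p^1\|^2.$$

Hence there is $C_0\ge0$, independent of $\delta$ and $h$, such that

$$\varepsilon\sum_{k\ge1}R_k+\frac\delta4\|p\|^2\le C_0+C_1\|h\|\,\|p\|.\tag{6.5}$$

In particular,

$$\|p\|\le2\sqrt{C_0/\delta}+\frac{4C_1}\delta\|h\|.\tag{6.6}$$

*Step 4: the homotopy.* Let $\delta\in(0,\delta_0]$ be good, and let $\delta'=\big(1-\frac1{8C_1}\big)\delta$. Let $p$ solve (6.3) with the data $(\delta',h)$, and fix $N$. Up to time $N$, the sequence $p$ also solves (6.3) with the parameter $\delta$ and the input

$$\tilde h^k=h^k+(\delta-\delta')p^k\quad(2\le k\le N),\qquad\tilde h^k=0\quad(k>N).$$

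Applying (6.6) to this input gives

$$\|p\|_N\le2\sqrt{C_0/\delta}+\frac{4C_1}\delta\|h\|+\frac12\|p\|_N.$$

Since $N$ is arbitrary, $\delta'$ is good. There is therefore a sequence of good values of $\delta$ tending to zero.

For each of these values and $h=0$, (6.5) gives $\sum_{k=1}^NR_k\le C_0/\varepsilon$. Letting first $\delta\to0$ and then $N\to\infty$ proves the lemma. $\square$

The next lemma symmetrizes $L$ in the same way as [14].

**Lemma 6.2** *Suppose that (C) holds. There are a symmetric matrix $H\succ0$ and a constant $C$ such that, for every saddle point,*

$$f(p^k)+\Phi_k\le\Phi_{k-1}+CR_k,\qquad\text{where }\ \Phi_k=\frac12\|p^k\|_H^2+\frac1{2\gamma}\|\ell^k\|^2.\tag{6.7}$$

**Proof.** Take a real vector $p\perp\mathbf 1$ in (5.1) and let $|t|\to\infty$. This gives $(\frac12+\alpha)p^TLp\ge\varepsilon\|p\|^2$.

The matrix $H=L+\mathbf 1(u+\kappa\mathbf 1)^T$ is symmetric for every $\kappa$. It is positive definite on $\mathbf 1^\perp$, and hence on $\Re^m$ when $\kappa$ is large enough. By (2.2) and (2.3),

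$$f(p^k)\le\langle g^k,p^k\rangle=\langle\ell^{k-1},r^k\rangle-\langle p^k,H\Delta p^k\rangle+\Big\langle r^k,\sum_i(u_i+\kappa)\Delta p_i^k-r^{k-1}\Big\rangle.$$

The first term on the right is given by (6.4). For the second, we have $2\langle p^k,H\Delta p^k\rangle\ge\|p^k\|_H^2-\|p^{k-1}\|_H^2$. The last term is bounded by a multiple of $R_k$, because $r^{k-1}=r^k-\sum_i\Delta p_i^k$. $\square$

**Theorem 6.1** *Every fused scheme satisfying (C) is convergent. In particular, the scheme (1.4) with $\gamma=1$ and the schemes of Lemmas 5.2 and 5.3 are convergent.*

**Proof.** By Lemmas 6.1 and 6.2, the sequence $\{\Phi_k\}$ converges for every saddle point. Since each $A_i$ has full column rank, $\{(x^k,\lambda^k)\}$ is bounded.

As $R_k\to0$, we have $r^k\to0$ and $g_i^k-\ell^k\to0$. Passing to the limit in (2.3) shows that any cluster point $(x^\infty,\lambda^\infty)$ is feasible and satisfies (2.1). For this saddle point, $\{\Phi_k\}$ converges and has a subsequence tending to zero. Hence the whole sequence converges to $(x^\infty,\lambda^\infty)$. $\square$

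**Corollary 6.1** *The bounds (1.3), (1.5) and (1.7) hold. For fused schemes without proximal terms, that is, with all $\tau_i=0$, the following hold.*

(a) *If $m\ge3$ and $\gamma\ge1$, none is convergent.*

(b) *The scheme with $w_{ij}=2(i-j)/m$ is convergent for $m=3$ and $0<\gamma<3/8$, and for $m=4$ and $0<\gamma\le0.1$.*

(c) *If $m\ge6$, none is convergent for any $\gamma>0$.*

**Proof.** The lower bounds and (c) follow from Theorems 4.1 and 4.2. Part (a) follows from Theorem 4.1 after all but the first three blocks are frozen.

The upper bounds and (b) follow from Theorem 6.1. In Lemma 5.2 we use groups of size at most $\lceil m/3\rceil$. The right-hand side of (5.2) equals $\frac23+\frac{8\gamma}9$ for $m=3$, and $\frac{2+\sqrt2}4+\frac{5\gamma}4$ for $m=4$. $\square$

## 7 Convergence rate

The reduced proximal parameters retain the order of the ergodic rate in [8]. We measure it by the objective error and the constraint violation.

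**Theorem 7.1** *Suppose that (C) holds. Let $\{x^k\}$ be generated by (1.2) for the problem (1.1), and let $\bar x^N=\frac1N\sum_{k=1}^Nx^k$. Then*

$$|\theta(\bar x^N)-\theta(x^*)|+\Big\|\sum_iA_i\bar x_i^N-b\Big\|\le\frac CN,$$

*where $C$ depends on the scheme, the problem and the starting point, but not on $N$.*

**Proof.** By (2.2),

$$\bar r^N:=\sum_iA_i\bar x_i^N-b=\frac{\lambda^0-\lambda^N}{\gamma N}.$$

This is $O(1/N)$ because $\{\lambda^k\}$ is bounded. Convexity of $f$ and (6.7) give

$$0\le\theta(\bar x^N)-\theta(x^*)-(\lambda^*)^T\bar r^N\le\frac1N\sum_{k=1}^Nf(p^k)\le\frac1N\Big(\Phi_0+C\sum_{k\ge1}R_k\Big).$$

The last sum is finite by Lemma 6.1, and the assertion follows. $\square$

## 8 Conclusions

We have bounded the least proximal parameter over all fixed-weight fusions (1.2) of the Jacobian and Gauss–Seidel splittings. For three blocks and the unit dual step, the threshold $0.5$ of the partially parallel method can be lowered to $0.1$ by a sequential scheme, and no scheme in the family reaches $0.045$. When the dual step is free, the infimum for three blocks is exactly $-1/3$. For many blocks, linear growth of the proximal parameter cannot be avoided by any weights or any dual step, and its optimal slope is determined within the factor $4/\pi$.

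We have not determined the exact value of $\tau_3^*(1)$, the exact slope for large $m$, or whether a five-block fused scheme can converge without proximal terms. Our results concern guaranteed convergence and make no claim about numerical speed.
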